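\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\vd}{\,\mathrm{d}}

\begin{document}

\title{Drift estimation in a discretely observed threshold diffusion:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study two drift estimators for a mean reverting diffusion whose coefficients take one value above a threshold and another below it. Mazzonetto and Pigato state that both are consistent and asymptotically normal in long time, whether the observation lag vanishes (high frequency) or stays fixed (low frequency). We give a short proof of their high frequency theorem, at full strength. It applies It\^o's formula to $x^4$ and $\sqrt{h+x^2}$, and needs no density estimate, hitting time, local time or ergodic theorem. We also show that the low frequency theorem is false as stated: for every lag $h>0$, both estimators converge to $\rho(h)$ times the true drift, with $0<\rho(h)<1$. We prove asymptotic normality around this limit by a coupling argument.
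\end{abstract}

\medskip
\noindent\textbf{AMS 2020:} primary: 62F12; secondary: 62M05; 60F05; 60J60.

\section{Introduction}

Let $X$ solve the stochastic differential equation
\begin{equation}\label{eq:sde}
X_t=X_0+\int_0^t\sigma(X_s)\vd W_s+\int_0^t b(X_s)\vd s,\qquad t\ge0,
\end{equation}
where $W$ is an $(\cF_t)$-Brownian motion, $X_0$ is deterministic and
\[
(b(x),\sigma(x))=\begin{cases}(b_+,\sigma_+)&\text{if }x\ge0,\\ (b_-,\sigma_-)&\text{if }x<0,\end{cases}
\qquad b_+<0<b_-,\quad \sigma_\pm>0.
\]
Any other known threshold is brought to $0$ by a translation.

Mazzonetto and Pigato \cite{MP} estimate $(b_+,b_-)$ from discrete observations with a generalized moment estimator (GME) and a discretized maximum likelihood estimator (dMLE). Their main results are two theorems on the long time behavior of these estimators. (All references to \cite{MP} are to the version of March 2024.)

The high frequency result, \cite[Theorem~2]{MP}, gives consistency when the lag $h$ vanishes and the horizon $T$ diverges, and a stable central limit theorem (CLT) when also $Th\to0$. We reprove all of it. The difficulty is to bound the time during which the process and its latest observation lie on opposite sides of the threshold. We do so through the inequality
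\begin{equation}\label{eq:key}
\PP(X_sX_t\le0)\le C\sqrt h\;\EE[F''(X_t)],\qquad F(x):=\sqrt{h+x^2},\quad 0\le t-s\le h\le1,
\end{equation}
which follows from the inequalities of Markov and Jensen. Since $F$ is $1$-Lipschitz, It\^o's formula bounds the time integral of the right-hand side by $CT\sqrt h$.

The low frequency result, \cite[Theorem~1]{MP}, asserts consistency and asymptotic normality at a fixed lag. This statement cannot be proved, because both estimators are inconsistent for every lag and every admissible value of the parameters. We identify their limit and prove the strong law and the CLT with the correct centering. We do not treat the fixed horizon result \cite[Theorem~3]{MP}.

\paragraph{Related work.}
The likelihood estimator for \eqref{eq:sde} and its discretization are due to Lejay and Pigato \cite{LP}. A high frequency CLT under the condition $Th\to0$ was obtained in \cite{MP-OU} for the stationary threshold Ornstein--Uhlenbeck process, using bounds on hitting times. To allow a deterministic starting point, \cite{MP} adds a bound on the transition density. From these papers we take the reduction to sign changes between observations, and the discrete Tanaka identity that links the two estimators. Moment estimators at a fixed lag are studied in \cite{HX}.

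\smallskip
Sign changes between grid points also govern the error of the Euler scheme with discontinuous drift. Leobacher and Sz\"olgyenyi \cite{LS} control them by the time spent near the discontinuity. M\"uller-Gronbach and Yaroslavtseva \cite[Lemmas~4--6]{MY} obtain the order $\sqrt h$ for the scheme on a bounded interval, using local times and its Gaussian increments. This is the closest precedent for our Lemma~\ref{lem:cross}. We follow the same principle, and \eqref{eq:key} carries it out with a single test function, the familiar smoothing of $|x|$.

\smallskip
Our other tools are classical. The martingale CLT is proved by the usual exponential martingale argument. In low frequency we use the independent coupling of diffusions \cite{Lindvall} and the martingale approximation of Gordin and Lif\v{s}ic \cite{GL}. The same coupling serves in \cite{BHR} to change the starting point of a driftless threshold diffusion.

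\paragraph{Outline.}
Section~\ref{sec:results} contains the statements, numbered as in \cite{MP}, and some comments. The proofs are in Section~\ref{sec:proofs}. A reader interested only in the high frequency theorem can skip Section~\ref{sec:low}.

\section{The estimators and their limits}\label{sec:results}

The process is observed at deterministic times $0=t_0<\dots<t_N=T_N$, which may depend on $N$, with largest lag $h_N:=\max_k(t_{k+1}-t_k)$. For equally spaced observations, $h_N=T_N/N$. Set
\[
I^\pm(x):=\ind{\pm x\ge0},\qquad g(x,y):=|y|\,\ind{xy<0},\qquad q_\pm:=\frac{|b_\mp|}{b_-+|b_+|},
\]
and
\begin{gather*}
M_N^\pm:=\sum_{k=0}^{N-1}I^\pm(X_{t_k})(X_{t_{k+1}}-X_{t_k}),\qquad
Q_N^\pm:=\sum_{k=0}^{N-1}I^\pm(X_{t_k})(t_{k+1}-t_k),\\
L_N:=2\sum_{k=0}^{N-1}g(X_{t_k},X_{t_{k+1}}).
\end{gather*}
The GME and the dMLE are, respectively,
\[
\overline b_N^{\,\pm}:=\mp\frac{L_N}{2Q_N^\pm}
\qquad\text{and}\qquad
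\widehat b_N^{\,\pm}:=\frac{M_N^\pm}{Q_N^\pm},
\]
both set to $0$ if $Q_N^\pm=0$. We write $\PP_x$ for the law of the solution started at $x$. We write $\PP_\mu$ for the law of the solution started from the invariant distribution
\begin{equation}\label{eq:mu}
\mu(\mathrm{d}x)=q_\pm\,\frac{2|b_\pm|}{\sigma_\pm^2}\,e^{-2|b_\pm x|/\sigma_\pm^2}\vd x\qquad\text{on }\{\pm x>0\}.
\end{equation}
Random vectors $Z_N$ converge \emph{stably} to $\cN(0,\Sigma)$ if
$\EE[Ye^{i\theta\cdot Z_N}]\to\EE[Y]\,e^{-\theta^\top\Sigma\theta/2}$
for every vector $\theta$ and every bounded random variable $Y$. Slutsky's lemma applies to this mode of convergence.

\subsection{Drift estimation in long time}

We begin with low frequency observations. For $h>0$, define
\begin{equation}\label{eq:rho}
\rho(h):=1-\frac{1}{q_+q_-h}\int_0^h p(s)\vd s,\qquad\text{where } p(s):=\PP_\mu(X_0\ge0>X_s).
\end{equation}

\begin{theorem}[Correction of {\cite[Theorem~1]{MP}}]\label{th:low}
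Let $t_k=kh$, with $h>0$ fixed. Then $0<\rho(h)<1$ and, as $N\to\infty$,
\begin{enumerate}[i)]
\item $\overline b_N^{\,\pm}\to\rho(h)\,b_\pm$ almost surely, so the estimator is not consistent;
\item with $\Gamma$ given by \eqref{eq:Gamma} for the function $f$ in \eqref{eq:f},
\[
\sqrt N\begin{pmatrix}\overline b_N^{\,+}-\rho(h)\,b_+\\[2pt] \overline b_N^{\,-}-\rho(h)\,b_-\end{pmatrix}
\xrightarrow{\ \mathrm{law}\ }\cN(0,\Gamma).
\]
\end{enumerate}
Both assertions also hold for $\widehat b_N^{\,\pm}$.
\end{theorem}

This is proved in Section~\ref{sec:low}. The next statement is the high frequency theorem, including the extension to unequally spaced observations noted in \cite[Section~2.4]{MP}.

\begin{theorem}[{\cite[Theorem~2]{MP}}]\label{th:high}
Suppose that $T_N\to\infty$ and $h_N\to0$ as $N\to\infty$. Then
\begin{enumerate}[i)]
\item $\overline b_N^{\,\pm}\to b_\pm$ in probability;
\item if moreover $T_Nh_N\to0$, then
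\[
\sqrt{T_N}\begin{pmatrix}\overline b_N^{\,+}-b_+\\[2pt] \overline b_N^{\,-}-b_-\end{pmatrix}
\xrightarrow{\ \mathrm{stably}\ }\cN(0,\Sigma),
\qquad
\Sigma:=\begin{pmatrix}\sigma_+^2/q_+&0\\0&\sigma_-^2/q_-\end{pmatrix}.
\]
\end{enumerate}
Both assertions also hold for $\widehat b_N^{\,\pm}$.
\end{theorem}

This is proved in Section~\ref{sec:high}.

\subsection{Comments on the results and the proofs}

Nothing in this subsection is used in the proofs.

\paragraph{What is simplified in high frequency.}
The proof in \cite{MP} has three components.
\begin{enumerate}[(1)]
\item The discretization error is bounded using the law of a hitting time and a transition density bound. The latter involves a reduction to skew Brownian motion, Girsanov's theorem, and the joint law of skew Brownian motion and its local time. Lemma~\ref{lem:cross} replaces all of this.
\item The endpoint $X_T$ is controlled through the resolvent kernel and a Tauberian theorem. The moment bound \eqref{eq:moment} replaces this.
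\item The limit theorem for continuous observations is quoted from \cite{LP}. We prove what is needed directly, obtaining the occupation times from two linear equations.
\end{enumerate}
Avoiding the density bound also closes a gap. The proof of \cite[Lemma~10]{MP} uses the inequality $\EE[e^{c\ell_t}\mid Y_t]\le1+c\sqrt{2\pi t}$, where $c>0$ and $\ell$ is the symmetric local time at $0$ of a skew Brownian motion $Y$. If $Y_0=0$, then $\ell_t$ has the law of $|W_t|$. The left-hand side then has mean at least $e^{c^2t/2}$, so the inequality fails for large $t$.

\paragraph{The origin of the low frequency bias.}
Let $\kappa:=|b_+|q_+=b_-q_-$. Consistency is deduced in \cite{MP} from the identity $\EE_\mu[g(X_0,X_h)]=\kappa h$, obtained by Laplace inversion in Section~4.3.1 there. This identity cannot hold for all $h$, since its left-hand side is at most $\EE_\mu|X_0|$. The correct value is $\kappa h\rho(h)$, see \eqref{eq:Eg}. The reason for the bias is that a path which changes side between two observations is then driven by a drift of the opposite sign.

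The error occurs when the Laplace transform in \cite[Lemma~6]{MP} is integrated against $\mu$. The result is
\[
\frac{\kappa}{\lambda^2}\cdot\frac{S_\lambda-S_0}{S_\lambda+S_0},
\qquad S_\lambda:=\sqrt{b_+^2+2\sigma_+^2\lambda}+\sqrt{b_-^2+2\sigma_-^2\lambda},
\]
and the second factor is missing in \cite{MP}. The same identity is used for the local time and volatility estimators in \cite[Lemma~1 and Theorem~4]{MP}. In particular, $L_N/(Nh)$ converges to $2\kappa\rho(h)$ and not to $2\kappa$.

\paragraph{Other coefficients and several thresholds.}
The proof of Lemma~\ref{lem:cross} uses only that $b$, $\sigma$ and $1/\sigma$ are bounded. The lemma therefore holds at any level, for any It\^o process with such coefficients. No recurrence or Markov property is required.

\section{Auxiliary results and proofs}\label{sec:proofs}

Section~\ref{sec:tools} lists the classical facts we use, and Section~\ref{sec:relation} compares the two estimators. Sections~\ref{sec:low} and~\ref{sec:high} prove the two theorems and are independent of each other.

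\subsection{Classical facts and a moment bound}\label{sec:tools}

Besides basic stochastic calculus, we use the following.
\begin{enumerate}[(a)]
\item Equation \eqref{eq:sde} has a pathwise unique strong solution \cite{LeGall}. It is thus unique in law and Markov.
\item For $t>0$, the law of a regular one-dimensional diffusion at time $t$ is absolutely continuous with respect to its speed measure \cite[Section~4.11]{IM}. We only need the consequence $\PP(X_t=0)=0$, to disregard values exactly at the threshold.
\item The normalized speed measure \eqref{eq:mu} is invariant \cite[Chapter~II]{BS}.
\item If $(d_k)$ is a stationary ergodic sequence of square integrable martingale differences, then $N^{-1/2}\sum_{k<N}d_k$ converges in law to $\cN(0,\EE[d_0d_0^\top])$. See \cite{Bill}; the vector case follows by the Cram\'er--Wold device.
\end{enumerate}
Facts (c) and (d), and Birkhoff's ergodic theorem, are needed only for Theorem~\ref{th:low}.

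Let $\beta:=\min(|b_+|,b_-)$, $\underline\sigma:=\min(\sigma_+,\sigma_-)$ and $\overline\sigma:=\max(\sigma_+,\sigma_-)$, so that $xb(x)\le-\beta|x|$. The constant $C$ may change from line to line. It depends only on $b_\pm,\sigma_\pm$, except in Section~\ref{sec:low}, where it may also depend on $h$ and $f$. Since the coefficients are bounded, all moments of $X_t$ are locally bounded in $t$, and the integrals against Brownian motion below are true martingales.

By It\^o's formula, $X^4$ has drift $4X^3b(X)+6X^2\sigma^2(X)\le-4\beta|X|^3+6\overline\sigma^2X^2\le C$. Hence
\begin{equation}\label{eq:moment}
\EE[X_t^4]\le X_0^4+Ct,\qquad t\ge0.
\end{equation}
In particular, $X_t/\sqrt t\to0$ in probability as $t\to\infty$.

\subsection{Comparison of the two estimators}\label{sec:relation}

\begin{lemma}\label{lem:equiv}
Almost surely, $\;Q_N^\pm\,\big|\widehat b_N^{\,\pm}-\overline b_N^{\,\pm}\big|\le|X_0|+|X_{t_1}|+|X_{T_N}|$.
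\end{lemma}

\begin{proof}
Let $x^\pm:=\max(\pm x,0)$. Considering the cases $x>0$, $x<0$ and $x=0$ gives
\begin{equation}\label{eq:tanaka}
y^\pm-x^\pm=\pm I^\pm(x)(y-x)+g(x,y)+\ind{x=0}\,y^\mp.
\end{equation}
Sum this over $(x,y)=(X_{t_k},X_{t_{k+1}})$. By (b), the last term can contribute only for $k=0$, so
\[
\pm M_N^\pm+\tfrac12L_N=X_{T_N}^\pm-X_0^\pm-\ind{X_0=0}X_{t_1}^\mp.
\]
When $Q_N^\pm>0$, the left-hand side equals $\pm Q_N^\pm(\widehat b_N^{\,\pm}-\overline b_N^{\,\pm})$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:low}: low frequency and long time}\label{sec:low}

\begin{lemma}\label{lem:coupling}
Let $X_0=x$. On an extension of the probability space, there are a process $\tilde X$ with law $\PP_\mu$ and a random time $\tau$ such that $\tilde X_t=X_t$ for all $t\ge\tau$ and $\EE[\tau]\le C(1+x^2)$.
\end{lemma}

\begin{proof}
Let $Y$ be an independent stationary solution. Set $Z:=|X-Y|$ and $\tau:=\inf\{t:Z_t=0\}$. Before $\tau$, the drift of $Z$ is nonpositive because $b$ is nonincreasing, and $\mathrm{d}\langle Z\rangle_t\ge2\underline\sigma^2\vd t$. Since $Z\le|X|+|Y|$, the drift before $\tau$ of the nonnegative process
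\[
U:=X^2+Y^2+K(1-e^{-Z}),\qquad K>0,
\]
is at most $2\overline\sigma^2-2\beta Z-K\underline\sigma^2e^{-Z}$. Fix $K$ so large that this is at most $-1$ for every value $Z\ge0$. Then $\EE[\tau\wedge t]\le\EE[U_0]\le C(1+x^2)$ for all $t$, which bounds $\EE[\tau]$.

Let $\tilde X$ follow $Y$ before $\tau$ and $X$ afterwards. It solves \eqref{eq:sde} for the Brownian motion obtained by switching the driving noise at $\tau$. By (a), its law is $\PP_\mu$.
\end{proof}

\begin{lemma}\label{lem:ergodic}
Fix $h>0$ and a measurable $f\colon\RR^2\to\RR^n$, and let $f_k:=f(X_{kh},X_{(k+1)h})$. The following hold for every starting point.
\begin{enumerate}[I.]
\item If $\EE_\mu|f_0|<\infty$, then $N^{-1}\sum_{k<N}f_k\to\EE_\mu[f_0]$ almost surely.
\item If $|f(x,y)|\le C(1+|y-x|)$ and $\EE_\mu[f_0]=0$, then $N^{-1/2}\sum_{k<N}f_k\to\cN(0,\Gamma)$ in law, where
\begin{equation}\label{eq:Gamma}
\Gamma:=\EE_\mu[f_0f_0^\top]+\sum_{k\ge1}\EE_\mu[f_0f_k^\top+f_kf_0^\top]
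\end{equation}
and the series converges absolutely.
\end{enumerate}
\end{lemma}

\begin{proof}
The sums computed from $X$ and from $\tilde X$ differ in finitely many terms, so it suffices to argue under $\PP_\mu$.

Let $A$ be a shift invariant event of the sequence $(X_{kh})_k$. Lemma~\ref{lem:coupling} gives $\PP_x(A)=\PP_\mu(A)$ for all $x$. By the Markov property, $\PP_\mu(A\mid X_0,X_h,\dots,X_{kh})=\PP_\mu(A)$, and letting $k\to\infty$ shows that $\PP_\mu(A)\in\{0,1\}$. The sequence is thus ergodic, and I is Birkhoff's theorem.

In II, the function $\varphi(x):=\EE_x[f_0]$ is bounded and has mean zero under $\mu$. Let $\varphi_k(x):=\EE_x[\varphi(X_{kh})]$. By Lemma~\ref{lem:coupling},
\begin{equation}\label{eq:summable}
\sum_{k\ge0}|\varphi_k(x)|\le2\|\varphi\|_\infty\sum_{k\ge0}\PP(\tau>kh)\le C(1+x^2).
\end{equation}
So $u:=\sum_{k\ge0}\varphi_k$ lies in $L^2(\mu)$ and satisfies $u(x)=\varphi(x)+\EE_x[u(X_h)]$. It follows that
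\[
d_k:=f_k+u(X_{(k+1)h})-u(X_{kh})
\]
satisfies the assumptions of (d). The difference $\sum_{k<N}(f_k-d_k)=u(X_0)-u(X_{Nh})$ is bounded in $L^2$. This gives the CLT, with covariance $\EE_\mu[d_0d_0^\top]=\lim_N N^{-1}\operatorname{Cov}_\mu(\sum_{k<N}f_k)$. Finally, for $k\ge1$ we have $\EE_\mu[f_0f_k^\top]=\EE_\mu[f_0\,\varphi_{k-1}(X_h)^\top]$. These terms are absolutely summable by \eqref{eq:summable}, so the limit equals \eqref{eq:Gamma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
\textit{Step 1: the limit.}
Recall that $\kappa=\mp b_\pm q_\pm$, and note that $b_--b_+=\kappa/(q_+q_-)$. Take the expectation of \eqref{eq:tanaka} at $(X_0,X_h)$ under $\PP_\mu$, with the upper sign. The left-hand side has mean zero by stationarity, so
\begin{equation}\label{eq:Eg}
\begin{split}
\EE_\mu[g(X_0,X_h)]&=-\EE_\mu[I^+(X_0)(X_h-X_0)]=-\int_0^h\EE_\mu[I^+(X_0)\,b(X_s)]\vd s\\
&=-\int_0^h\big(b_+q_++(b_--b_+)p(s)\big)\vd s=\kappa h\rho(h).
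\end{split}
\end{equation}
We claim that $p(s)>0$ for every $s>0$. If $X_0\ge0>X_{ks}$, then $X_{js}\ge0>X_{(j+1)s}$ for some $j<k$, so $p(ks)\le k\,p(s)$. On the other hand, Lemma~\ref{lem:coupling} gives $\PP_x(X_t<0)\to q_-$ for every $x$, so $p(ks)\to q_+q_->0$ as $k\to\infty$. This proves the claim. Now $\rho(h)<1$ follows from \eqref{eq:rho}. Also $\rho(h)>0$, because $p(h)>0$ makes the left-hand side of \eqref{eq:Eg} positive.

\smallskip
\textit{Step 2: convergence.}
Define $f=(f^+,f^-)^\top$ by
\begin{equation}\label{eq:f}
f^\pm(x,y):=\frac1{q_\pm}\Big(\mp\frac{g(x,y)}h-\rho(h)\,b_\pm I^\pm(x)\Big).
\end{equation}
Then $\EE_\mu[f_0]=0$ by \eqref{eq:Eg}. Since $g(x,y)\le|y-x|$, both parts of Lemma~\ref{lem:ergodic} apply to $f$. Part I also gives $Q_N^\pm/(Nh)\to q_\pm$ almost surely. Both assertions for the GME now follow from the identity
\[
\overline b_N^{\,\pm}-\rho(h)\,b_\pm=\frac{Nh\,q_\pm}{Q_N^\pm}\cdot\frac1N\sum_{k<N}f_k^\pm,
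\]
valid once $Q_N^\pm>0$. By \eqref{eq:moment}, $X_{Nh}/\sqrt N\to0$ in probability. Also $\sum_NN^{-4}\EE[X_{Nh}^4]<\infty$, so $X_{Nh}/N\to0$ almost surely. Lemma~\ref{lem:equiv} therefore transfers both assertions to the dMLE.
\end{proof}

\subsection{Proof of Theorem~\ref{th:high}: high frequency and long time}\label{sec:high}

Write $T=T_N$ and $h=h_N$, and take $N$ so large that $h\le1\le T$. For $t\in[t_k,t_{k+1})$ let $\underline t:=t_k$, and set
\[
D:=\int_0^T\ind{X_{\underline t}X_t\le0}\vd t.
\]

\begin{lemma}\label{lem:cross}
$\EE[D]\le CT\sqrt h$.
\end{lemma}

\begin{proof}
The function $F(x)=\sqrt{h+x^2}$ satisfies
\[
F\ge F(0)=\sqrt h,\qquad|F'|\le1,\qquad F''=hF^{-3}.
\]
Fix $t$, and let $s:=\underline t$ and $\Delta:=|X_t-X_s|$. The coefficients are bounded, so $\EE[\Delta^3\mid\cF_s]\le Ch^{3/2}$ by the Burkholder--Davis--Gundy inequality.

If $X_sX_t\le0$, then $|X_s|\le\Delta$, and so $F(X_s)\le\sqrt h+\Delta$. By Markov's inequality,
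\[
\PP(X_sX_t\le0\mid\cF_s)\le Ch^{3/2}F(X_s)^{-3}.
\]
Moreover, $\EE[F(X_t)\mid\cF_s]\le F(X_s)+C\sqrt h\le CF(X_s)$. By Jensen's inequality,
\[
F(X_s)^{-3}\le C\,\EE[F(X_t)\mid\cF_s]^{-3}\le C\,\EE[F(X_t)^{-3}\mid\cF_s].
\]
Together these give $\PP(X_sX_t\le0)\le C\sqrt h\,\EE[F''(X_t)]$, which is \eqref{eq:key}. It remains to integrate over $t$. By It\^o's formula and $|F'|\le1$,
\[
\frac{\underline\sigma^2}2\int_0^T\EE[F''(X_t)]\vd t
\le\EE\Big[F(X_T)-F(X_0)-\int_0^T(bF')(X_t)\vd t\Big]
\le\EE|X_T-X_0|+CT\le CT.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:high}]
Let $A_t^\pm:=\int_0^tI^\pm(X_s)\vd s$, $B_t^\pm:=\int_0^tI^\pm(X_s)\vd W_s$ and $B:=(B^+,B^-)$. By (b), $X$ spends no time at $0$, so $\langle B^+,B^-\rangle=0$. Also $\langle B^\pm\rangle=A^\pm$.

\smallskip
\textit{Step 1: occupation times.}
By \eqref{eq:sde},
\[
A_T^++A_T^-=T,\qquad b_+A_T^++b_-A_T^-=X_T-X_0-\int_0^T\sigma(X_t)\vd W_t.
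\]
The last expression, divided by $T$, tends to $0$ in probability by \eqref{eq:moment} and It\^o's isometry. Solving the two equations gives $A_T^\pm/T\to q_\pm$ in probability. Since $|Q_N^\pm-A_T^\pm|\le D$, Lemma~\ref{lem:cross} gives $Q_N^\pm/T\to q_\pm$ in probability as well.

\smallskip
\textit{Step 2: $B_T/\sqrt T$ converges stably to $\cN(0,\operatorname{diag}(q_+,q_-))$.}
For $\theta=(\theta_+,\theta_-)\in\RR^2$, the process
\[
\cE_t^T:=\exp\Big(\frac{i\,\theta\cdot B_t}{\sqrt T}+\frac{\theta_+^2A_t^++\theta_-^2A_t^-}{2T}\Big),\qquad0\le t\le T,
\]
is a martingale bounded by $e^{|\theta|^2/2}$. If $Y$ is bounded and $\cF_s$-measurable for a fixed $s$, then $\EE[Y\cE_T^T]=\EE[Y\cE_s^T]\to\EE[Y]$ as $T\to\infty$. This limit extends to every bounded $Y$, because $\EE[Y\mid\cF_s]\to\EE[Y\mid\cF_\infty]$ in $L^1$ and $\cE_T^T$ is $\cF_\infty$-measurable and uniformly bounded. By Step~1 and bounded convergence,
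\[
\EE\big[Ye^{i\theta\cdot B_T/\sqrt T}\big]\longrightarrow\EE[Y]\,e^{-(\theta_+^2q_++\theta_-^2q_-)/2}.
\]

\smallskip
\textit{Step 3: conclusion.}
Since $M_N^\pm=\int_0^TI^\pm(X_{\underline t})\vd X_t$ and $Q_N^\pm=\int_0^TI^\pm(X_{\underline t})\vd t$, we have $M_N^\pm-b_\pm Q_N^\pm=\sigma_\pm B_T^\pm+R^\pm$, where
\[
R^\pm:=\int_0^TI^\pm(X_{\underline t})\big(b(X_t)-b_\pm\big)\vd t
+\int_0^T\big(I^\pm(X_{\underline t})\sigma(X_t)-\sigma_\pm I^\pm(X_t)\big)\vd W_t.
\]
Both integrands are bounded and vanish when $X_{\underline t}X_t>0$. By It\^o's isometry and Lemma~\ref{lem:cross},
\[
\EE|R^\pm|\le C\big(\EE[D]+\EE[D]^{1/2}\big)\le C\sqrt T\,\big(\sqrt{Th}+h^{1/4}\big).
\]
Thus $R^\pm/T\to0$ in probability, and $R^\pm/\sqrt T\to0$ in probability if $Th\to0$. On the event $\{Q_N^\pm>0\}$, whose probability tends to $1$,
\[
\widehat b_N^{\,\pm}-b_\pm=\frac T{Q_N^\pm}\cdot\frac{\sigma_\pm B_T^\pm+R^\pm}T.
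\]
Steps 1 and 2 now give i) and ii) for the dMLE. Finally, Lemma~\ref{lem:equiv}, \eqref{eq:moment} and Step~1 show that $\sqrt T\,(\widehat b_N^{\,\pm}-\overline b_N^{\,\pm})\to0$ in probability. This gives i) and ii) for the GME.
\end{proof}

\end{document}
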